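# Sweep complexity of nested decomposition for the auxiliary variable method

Claude

*Autonomous unpublished manuscript*

**Abstract** Tsoukalas and Mitsos (J Glob Optim 59:633–662, 2014) identified McCormick relaxations as a decomposition of the auxiliary variable method (AVM), and raised the question of nested decomposition schemes for the AVM itself. We determine the exponent of the number of sweeps that deterministic schemes require. The linear part of the relaxation is explicit. Each nonlinear constraint contains a Lipschitz convex function of $d$ arguments, accessible through values and subgradients, and a sweep evaluates these functions in a prescribed order or its reverse. For fixed $d$, we obtain a valid lower bound, with all constraints met to within $\varepsilon$, in $O(\varepsilon^{-(d-1)/(d+1)}\log^3(1/\varepsilon))$ sweeps, whatever the number of variables and constraints. For $d\ge2$ no deterministic method has a smaller exponent, and nested structure does not help. The lower bound holds on trees of quasi-polynomial size whose adjacent blocks are linked by at most seven equations. It also holds on staircases of polynomial size and polylogarithmic width.

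**Keywords** Convex relaxation · Auxiliary variable method · Nested decomposition · Outer approximation · Oracle complexity

## 1 Introduction

Lower bounds for factorable nonconvex programs are mostly computed in one of two ways. McCormick relaxations [11] stay in the space of the original variables, and their values and subgradients are propagated through the expression [12]. The auxiliary variable method (AVM) introduces a variable for each factor [19,20]. It can be tighter because it recognizes repeated subexpressions, but it produces a large convex program. Hybrids of the two are studied in [13].

Tsoukalas and Mitsos [21] explained how the constructions are related. Fix the original variables and unfold all repeated subexpressions. The AVM relaxation becomes a tree of small convex problems, each linked to its parent by one number, and their multivariate composition theorem solves it in one pass from the leaves to the root. They suggest looking for decomposition methods for the AVM itself, pointing to its staircase structure and to the nested methods of Birge [1] and O'Neill [17]; see [21, Sects. 4 and 8]. One would hope that a few numbers per link lead to a few passes.

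Known results do not decide this. Approximating each relaxation of $d$ arguments uniformly takes order $\varepsilon^{-d/2}$ cuts [6]. Iteration bounds for dual dynamic programming [9,10,22] concern particular cutting schemes. Dong et al. [5] minimize a sum of low-dimensional convex functions with a nearly linear total number of evaluations, but choose them one after another. Polynomial algorithms are known for separable convex objectives [4,8]. The lower bounds for parallel convex optimization in [3,14] use a single function of many variables.

Herein we show that the optimal exponent of $1/\varepsilon$ in the number of sweeps of a deterministic method is $(d-1)/(d+1)$. Univariate outer functions, as in McCormick's original framework, need only polylogarithmically many sweeps, however the factors are coupled. Bivariate outer functions need about $\varepsilon^{-1/3}$. The main finding is that the worst case already occurs on trees with seven numbers per link, and on narrow staircases. Hence the hope above fails in the subgradient model.

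The upper bound combines Dudley's approximation argument [6] with exponential weights, analyzed as in [7], on the set of candidate cuts. The lower bounds adapt pointer chasing [15], Savitch's recursion [18] and polynomial designs [16]. Their difficulty comes from convexity. A link of small dimension lets a slight mixture of states pass for a quite different state, so errors tend to grow exponentially along a chain. We prevent this growth by sending almost all erroneous mass into copies of the computation that the true solution does not use.

Section 2 defines the model and states the results, and Sect. 3 gives the method. Section 4 introduces the outer functions for the lower bounds, which are proved for trees in Sect. 5 and for staircases in Sect. 6. Section 7 discusses limitations and open cases.

## 2 Relaxations, layouts and sweeps

The AVM replaces a factor $w_k=F(\mathbf x)$ by $F^{cv}(\mathbf x)\le w_k\le F^{cc}(\mathbf x)$. Collect bounds, sums and explicit polyhedral envelopes in a polytope $P$. The relaxation then reads

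$$
v^*=\min\{f(\mathbf w)\mid \mathbf w\in P,\ \ \varphi_i(\mathbf x_i(\mathbf w))\le y_i(\mathbf w),\ i=1,\dots,L\},\tag{1}
$$

where $f,\mathbf x_i,y_i$ are affine and each $\varphi_i$ is some $F^{cv}$ or $-F^{cc}$. Conversely, a program (1) with convex $\varphi_i$ is factorable with outer functions $\varphi_i$, and is equivalent to its own AVM relaxation.

We assume that (1) is feasible and normalized as follows. Each $\mathbf x_i$ maps $P$ into $X=[0,1]^d$, and each $\varphi_i$ is convex on $X$. An *evaluation* of $\varphi_i$ at a point of $X$ returns its value and a subgradient in $[-1,1]^d$. The resulting affine minorant is a *cut*. The *arity* $d$ is fixed, and implied constants may depend on it. For $0<\varepsilon\le1/2$ put

$$
\kappa=\frac{d-1}{d+1},\qquad \ell=\log_2(1/\varepsilon).
$$

An *$\varepsilon$-solution* is a point $\mathbf w\in P$ with $f(\mathbf w)\le v^*$ that violates each nonlinear constraint by at most $\varepsilon$. Its value is a valid lower bound, at least as good as the one obtained by loosening the nonlinear constraints by $\varepsilon$.

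A method knows $P,f,\mathbf x_i,y_i$ and may compute with them freely. It learns about the $\varphi_i$ only by evaluations. A *sweep* visits $\varphi_1,\dots,\varphi_L$ in this order or in reverse, and evaluates each once. Every evaluation point may depend on all earlier answers. The sweep is *simultaneous* if all its points are chosen before it starts.

A *tree layout* partitions the variables into blocks, placed at the nodes of a tree. Each constraint involves one block, except for linear equations linking adjacent blocks. The *width* is the largest number of equations on an edge. The layout is a *staircase* if the tree is a path and the nonlinear constraints are numbered along it. The *size* is the number of variables and constraints.

**Theorem 1** *For every $d\ge1$, a deterministic method finds an $\varepsilon$-solution of (1) in $O(\varepsilon^{-\kappa}\ell^3)$ simultaneous sweeps. The implied constant depends only on $d$.*

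**Theorem 2** *Let $d\ge2$ and $0<\delta<\kappa$. For every sufficiently small $\varepsilon$ there is a family of programs (1) of each of the following kinds:*

1. *trees of width at most $7$ and size $\exp(O(\ell^{3+6/\delta}))$, with all nonlinear constraints in leaves;*
2. *staircases of width $O(\ell^9)$ and size $\varepsilon^{-O(1)}$.*

*The members of a family differ only in the $\varphi_i$ and have $v^*\in\{0,1\}$. No deterministic method with at most $\varepsilon^{-\kappa+\delta}$ sweeps determines $v^*$, or finds an $\varepsilon$-solution, for all members. This holds even if each visit allows $\varepsilon^{-\delta/4}$ evaluations.*

The last allowance is enough to solve a pricing or proximal subproblem for $\varphi_i$ to high accuracy at every visit.

**Corollary 3** *For $d\ge2$, no deterministic method finds $\varepsilon$-solutions on all trees of width $7$ in a number of sweeps polynomial in $\log(\mathrm{size}/\varepsilon)$. None does so on all staircases in a number of sweeps polynomial in the width and $\log(\mathrm{size}/\varepsilon)$.*

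*Proof* On the families of Theorem 2, either bound would be polynomial in $\ell$. □

## 3 A decomposition method

We first consider a single function $\varphi$, and write $\underline\varphi$ for the maximum of the cuts obtained so far. A *slice* is a nonempty set $X\cap\{x_j=\mathrm{const}\}$.

**Lemma 1** *Let $Y$ be $X$ or a slice, let $g$ be an explicit convex function with gradient of norm $O(1)$ on $Y$, and let $0<\rho\le1$. Then $O(\log(2/\rho))$ evaluations yield an evaluated point $\mathbf u\in Y$ with*
$$\varphi(\mathbf u)+g(\mathbf u)\le\min_Y(\underline\varphi+g)+\rho .$$

*Proof* For any convex function with range of length $O(1)$, the center of gravity method evaluates a $\rho$-optimal point within $O(\log(2/\rho))$ steps [2, Theorem 2.1]. Run it on $\varphi+g$. All answers are also correct for $\underline\varphi+g$, so the guarantee applies to that function. □

**Lemma 2** *For a slice $Y$ and $0<\eta\le1$, $O(\eta^{-(d-1)/2}\log(2/\eta))$ evaluations ensure $\underline\varphi\ge\varphi-\eta$ on $Y$.*

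*Proof* This is an oracle version of Dudley's theorem [6]; see the Appendix. □

Logarithmically many slices control $\varphi$ at all midpoints with a given point.

**Lemma 3** *For $\hat{\mathbf x}\in X$ and $0<\eta\le1$, $O(\eta^{-(d-1)/2}\log^2(2/\eta))$ evaluations ensure*
$$\varphi\big(\tfrac12(\hat{\mathbf x}+\mathbf x)\big)\le\tfrac12\varphi(\hat{\mathbf x})+\tfrac12\underline\varphi(\mathbf x)+\eta\qquad\forall\,\mathbf x\in X.$$

*Proof* Evaluate $\varphi$ at $\hat{\mathbf x}$. Apply Lemma 2 to the slices $x_j=\hat x_j\pm2^{-k}$ for all $j$ and $0\le k\le\lceil\log_2(d/\eta)\rceil$.

If $\|\mathbf x-\hat{\mathbf x}\|_\infty\le\eta/d$, the left side is at most $\varphi(\hat{\mathbf x})+\eta/2$ and $\underline\varphi(\mathbf x)\ge\varphi(\hat{\mathbf x})-\eta$, which gives the claim. Otherwise some point $\mathbf u=\hat{\mathbf x}+\theta(\mathbf x-\hat{\mathbf x})$ with $\frac12\le\theta\le1$ lies in one of the slices. Then
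$$\varphi(\mathbf u)\le\underline\varphi(\mathbf u)+\eta\le(1-\theta)\varphi(\hat{\mathbf x})+\theta\underline\varphi(\mathbf x)+\eta .$$
The midpoint equals $(1-\frac1{2\theta})\hat{\mathbf x}+\frac1{2\theta}\mathbf u$, and convexity completes the proof. □

The next lemma reduces a violation by averaging. Its guarantee holds for arbitrary points that satisfy the cuts, so it can be applied to all constraints at once.

**Lemma 4** *Let $W\subset X\times\mathbb R$ be a known polytope on which $\varphi(\mathbf x)\le y+\eta$, where $0<\eta\le1$. There is a procedure with $T$ rounds and the following property. In round $t$ it makes $O(\log(2T/\eta))$ evaluations, and then receives any $(\mathbf x_t,y_t)\in W$ with $\underline\varphi(\mathbf x_t)\le y_t$. The average $(\bar{\mathbf x},\bar y)$ of these points satisfies*
$$\varphi(\bar{\mathbf x})\le\bar y+O\big(\eta\log(2T/\eta)/T\big).$$

*Proof* Identify an affine function $s$ with $(\nabla s,s(0))\in\mathbb R^D$, where $D=d+1$. Consider the box
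$$\nabla s\in[-1,1]^d,\qquad \varphi(0)-2d-1\le s(0)\le\varphi(0).$$
Let $S$ consist of its members with $s\le\varphi$ on $X$. Let $Q_0$ consist of its members with $s(\mathbf x)\le y+\eta$ on $W$. Then $Q_0$ is known and contains $S$. Every member with $s(0)\le\varphi(0)-2d$ belongs to $S$, so $\operatorname{vol}Q_0\le(2d+1)\operatorname{vol}S$.

Put $\rho=\eta/T$, $H=68D\eta$ and $U_t(s)=(s(\mathbf x_t)-y_t-\rho)/H$. Thus $U_t\le1/(68D)$ on $Q_0$. We construct polytopes $Q_0\supset Q_1\supset\dots\supset S$ such that
$$Z_t=\int_{Q_t}\exp\big(U_1(s)+\dots+U_t(s)\big)\,ds$$
does not increase.

In round $t$, normalize the integrand of $Z_{t-1}$ to a log-concave density with mean $\bar s$ and covariance $\Sigma$. Consider the $2D$ points $\bar s\pm\frac14\Sigma^{1/2}\mathbf e_j$. By the robust Grünbaum inequality [5, Theorem 2.14], any halfspace containing one of them has probability at least $1/e-1/4>1/9$. In particular these points lie in $Q_{t-1}$. For each such point $s$, apply Lemma 1 with $g=-s$.

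Suppose some resulting $\mathbf u$ has $s(\mathbf u)>\varphi(\mathbf u)$. Set $Q_t=Q_{t-1}\cap\{s'\mid s'(\mathbf u)\le\varphi(\mathbf u)\}$. Then $Z_t\le\frac89e^{1/(68D)}Z_{t-1}\le Z_{t-1}$.

Otherwise set $Q_t=Q_{t-1}$. Lemma 1 gives $s\le\underline\varphi+\rho$ for all $2D$ points, so $U_t\le0$ at each of them. Hence $\mu=-\mathbb EU_t\ge0$ and $\operatorname{Var}U_t\le16D\mu^2$. Since $e^u\le1+u+u^2$ for $u\le1$,
$$\mathbb Ee^{\tau U_t}\le1-\tau\mu+17D\tau^2\mu^2\qquad(0\le\tau\le1).$$
If $\mu\le1/(34D)$, the choice $\tau=1$ gives $\mathbb Ee^{U_t}\le1$. If not, $\tau=1/(34D\mu)$ gives
$$\mathbb Ee^{U_t}\le e^{1/(68D)}\,\mathbb Ee^{\tau U_t}\le e^{1/(68D)}\Big(1-\frac1{68D}\Big)\le1 .$$
So again $Z_t\le Z_{t-1}$.

Finally, let $s^*\in S$ be the cut at $\bar{\mathbf x}$. The set $(1-\rho)s^*+\rho S\subset S$ has volume $\rho^D\operatorname{vol}S$, and its members satisfy $s(\bar{\mathbf x})\ge\varphi(\bar{\mathbf x})-(4d+1)\rho$. Restricting $Z_T$ to this set and using $Z_T\le Z_0$ yields
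$$T\big(\varphi(\bar{\mathbf x})-\bar y\big)\le(4d+2)\eta+H\ln\big((2d+1)\rho^{-D}\big).\qquad□$$

*Proof of Theorem 1* We maintain a point $\hat{\mathbf w}\in P$ with $f(\hat{\mathbf w})\le v^*$ and all violations at most $V$. The linear program with one cut per constraint provides such a point with $V=2d$.

Put $\eta=\varepsilon^{2/(d+1)}$, so that $\eta^{-(d-1)/2}=\eta/\varepsilon=\varepsilon^{-\kappa}$. Apply Lemma 3 to every $\varphi_i$ at $\mathbf x_i(\hat{\mathbf w})$, and let $P'\subset P$ be defined by the resulting cuts. For $\mathbf w\in P'$ write $\mathbf w'=\frac12(\hat{\mathbf w}+\mathbf w)$. By Lemma 3, the points
$$\big(\mathbf x_i(\mathbf w'),\ y_i(\mathbf w')+V/2\big),\qquad\mathbf w\in P',\tag{2}$$
form a polytope $W_i$ to which Lemma 4 applies.

Run that procedure for all $i$ in parallel. In each round, minimize $f(\mathbf w)$ over those $\mathbf w\in P'$ whose points (2) satisfy all cuts, and hand the points (2) of the minimizer to the procedures. By convexity, an optimal solution of (1) is feasible for this linear program. Hence $f(\mathbf w')\le v^*$ in every round.

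After $T=O(\varepsilon^{-\kappa}\ell)$ rounds, replace $\hat{\mathbf w}$ by the average of the points $\mathbf w'$. Its violations are at most $V/2+\varepsilon/4$. This phase uses $O(\varepsilon^{-\kappa}\ell^2)$ simultaneous sweeps, and $O(\ell)$ phases give $V\le\varepsilon$. □

## 4 Outer functions with a hidden facet

From now on $d\ge2$, $\delta$ is fixed and $\varepsilon$ is sufficiently small. Put $R=\varepsilon^{-\kappa+\delta}$. Let $m$ be the power of two in $[\varepsilon^{-1/(d+1)},2\varepsilon^{-1/(d+1)})$. An *address* is a point $\alpha\in\{0,\frac1m,\dots,\frac{m-1}m\}^{d-1}$. The number $M$ of addresses satisfies
$$M=m^{d-1}\ge\varepsilon^{-\kappa},\qquad m^2\varepsilon\le4\varepsilon^{\kappa}.\tag{3}$$
For $(u,\mathbf v)\in[0,1]\times[0,1]^{d-1}$ define
$$p_\alpha=2\alpha^T\mathbf v-|\alpha|^2u,\qquad\psi=\frac1d\max_\alpha p_\alpha,\qquad\psi_\alpha=\max\Big\{\psi,\ \frac{p_\alpha+u/m^2}{d}\Big\}.$$
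These functions meet the normalization of Sect. 2. Wherever $\psi_\alpha=\psi$, the oracle returns the same subgradient for both.

The variables of each block below form a nonnegative measure $\lambda$, of mass at most one, on a finite set of *configurations*. Suppose each configuration has an address $\alpha$ and a *mark* $\chi\in\{0,1\}$. The corresponding *test* is the constraint
$$\varphi\Big(\int1\,d\lambda,\int\alpha\,d\lambda\Big)\le\frac1d\int\big(|\alpha|^2+\chi/m^2\big)\,d\lambda,\tag{4}$$
where $\varphi$ is $\psi$ or some $\psi_{\alpha^*}$.

**Lemma 5**

1. *At any point, $\psi_\alpha\ne\psi$ for at most $3^{d-1}$ addresses $\alpha$.*
2. *The zero measure satisfies (4). So does a unit point mass, if $\varphi=\psi$ or its mark is $1$.*
3. *If $\varphi=\psi_{\alpha^*}$ and (4) is violated by at most $\varepsilon$, then $\lambda(\chi=0)\le dm^2\big(\lambda(\alpha\ne\alpha^*)+\varepsilon\big)$.*

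*Proof* For $u=0$ the functions coincide. For $u>0$ put $\mathbf z=\mathbf v/u$, so that $p_\alpha=u(|\mathbf z|^2-|\alpha-\mathbf z|^2)$. If $\psi_\alpha>\psi$, then each $(\alpha_j-z_j)^2$ exceeds its minimum over the grid by less than $1/m^2$. This leaves at most three values of $\alpha_j$. The same formula for $p_\alpha$ gives the second claim. For the third, the raised piece of $\psi_{\alpha^*}$ yields
$$\int|\alpha-\alpha^*|^2\,d\lambda-\lambda(\chi=0)/m^2\ge-d\varepsilon ,$$
and $|\alpha-\alpha^*|^2\le d$. □

We say that an evaluation *probes* the addresses in part 1. A *leaf* is a block with several tests that differ only in their marks and functions. If it has $t$ tests, then by (3) a method as in Theorem 2 probes at most the fraction
$$\pi=t\,3^{d-1}\varepsilon^{3\delta/4}\tag{5}$$
of its addresses.

Both lower bounds use the following adversary. A configuration of a leaf consists of an input, which determines its address, and an output. Each leaf has a *secret* input, with address $\alpha^*$, and a secret output. The adversary fixes them while the method runs.

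* Until the secret input is fixed, all tests are answered by $\psi$.
* If $\alpha^*$ has been probed in this leaf by then, the leaf is *spoiled*, and all its tests use $\psi$ for good.
* Otherwise, the tests with mark $1$ at the secret configuration use $\psi_{\alpha^*}$, and the others use $\psi$. No answer depends on the secret output until $\alpha^*$ is probed. At that moment the leaf *asks* for its output, which is then fixed if it is still free.

In all cases the answers agree with the final functions.

## 5 Trees

We prove part 1 of Theorem 2. Number the addresses $0,\dots,M-1$ and put
$$b=\log_2M,\qquad\nu=\lceil3\ell\rceil,\qquad n=b\nu,\qquad K=\lceil\ell^{6/\delta}\rceil .$$
Let $h$ be the least integer with $K^h>2R$. Since $8n\le\ell^3$ and $K^{h-1}\le1/\varepsilon$, we have $(8n)^h\le\ell^3\varepsilon^{-\delta/2}$. Define
$$A_j=(3n)^jdm^2,\qquad E_j=(3nK)^jdm^2 .$$
Using $K^h\le2KR$, (3), and (5) with $t=2$, we obtain
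$$(8n)^h\pi\le\tfrac14,\qquad 2bM^2A_h\le2^{\nu},\qquad E_h\varepsilon<\tfrac12.\tag{6}$$

### 5.1 Construction

A *gadget* is a tree of blocks. The configurations of its top block contain an input $a\in\{0,\dots,M-1\}$ and an output $o\in\{0,1\}$. Its *port* consists of the integrals of $1,a,a^2,o$. A measure *feeds* the gadget, with a specified input and output, if its four corresponding integrals are equated to the port.

The gadget $G_0$ is a leaf with configurations $(a,o)$ and two tests, with marks $o$ and $1-o$.

Given gadgets $F$ and $G$, we define the *composite* $F*G$. Take a complete tree of depth $n$ in which the four children of a node are indexed by $x=(x_0,x_1)\in\{0,1\}^2$. Put a copy of $G$ at each node of depth $n$. Every other node is a block. *Phase* $i$, for $0\le i<b$, consists of the depths $i\nu,\dots,(i+1)\nu-1$. Its configurations are $(a,c,\beta,r,o)$, with an integer $0\le c<2^i$ and bits $\beta,r$. The links are as follows.

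1. Each node feeds its own copy of $F$, with input $a$ and output $r$. A node at the start of a phase also feeds a second copy, with input $a$ and output $\beta$. These copies are the *calls*.
2. A node *passes* to its child $x$ the restriction of its measure to $\{x_\beta=r\}$. Within a phase, the integrals of $1,a,a^2,c,c^2,\beta,o$ under this restriction equal those under the child's measure.
3. At the end of phase $i$, we replace $c$ by $c+2^i\beta$ on the parent's side and omit the equation for $\beta$. At the end of the last phase, the restriction instead feeds the copy of $G$, with input $c+2^i\beta$ and output $o$.

Thus the bits $\beta$ assemble the input of $G$, and together with the bits $r$ they decide which copies of $G$ receive it. Define
$$G_{j,1}=G_{j-1},\qquad G_{j,k}=G_{j-1}*G_{j,k-1}\quad(2\le k\le K),\qquad G_j=G_{j,K}.$$
The program is $G_h$, with top measure of mass one supported on $a=0$, and objective $\int o\,d\lambda$. Its width is at most $7$. Composites are nested at most $hK$ deep, so there are at most $4^{(n+1)hK}$ blocks, each with at most $8M^2$ variables. This gives the stated size.

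Every copy of a gadget has a secret input $a^*$ and output $o^*$, with $a^*=0$ for $G_h$. In a composite, the calls inherit $a^*$ and the copies of $G$ inherit $o^*$. The secret outputs of the calls can be chosen independently. They define $r^*,\beta^*,c^*$ at each node, and the secret input of each copy of $G$. A child $x$ is *true* if $x_{\beta^*}=r^*$, so each node has two true children. A path from the root to depth $n$ is true if it uses only true children.

For any secrets the program is feasible. Put unit mass on the secret configuration at each node of a true path, do the same recursively in its calls and in the copy of $G$ at its end, and put zero mass elsewhere. By Lemma 5 this point satisfies all tests. Its value is the secret output of $G_h$.

It remains to number the tests. Give $G_0$ length one, and give its leaf *time* one. In $F*G$ the lengths add, the leaves of calls keep their times, and the times in copies of $G$ increase by the length of $F$. The length of $G_h$ is $K^h$. We list all tests of odd time before all tests of even time.

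### 5.2 The adversary

At any moment, each copy of a gadget has a *score* $\sigma(a)$ for each input $a$. For a leaf, it is $1$ if $a$ has been probed there and $0$ otherwise. For a composite, it is four times the expected sum of the scores of the calls on a uniformly random path. A path has at most $2n$ calls, and calls are nested at most $h$ deep. By (6), the average score over $a$ never exceeds $1/4$.

A copy is *sound* if $\sigma(a^*)<1$ at the moment when its secret input is fixed. Sound leaves are unspoiled, and $G_h$ is sound. A true path is *good* if its calls and its final copy of $G$ are sound.

A composite asks for its output when one of its copies of $G$ does. It is *opened* when one of its calls first asks. The adversary then fixes the outputs of all its calls, and thereby the inputs of all its copies of $G$. For an unsound composite the choice is arbitrary. For a sound one it is made by the next lemma.

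**Lemma 6** *A sound composite can be opened so that at least half of its true paths are good.*

*Proof* Choose the outputs of the calls independently and uniformly, and then choose a uniformly random true path. Given $\beta^*$, the next child is uniform among all four, since $x_{\beta^*}=r^*$ and the other coordinate are independent uniform bits. Hence the path is uniform among all paths. The input of its copy of $G$ is uniform and independent of the path.

The calls received their inputs together with the composite, when its score was below one. By Markov's inequality, the path contains an unsound call with probability less than $1/4$. Its copy of $G$ is unsound with probability at most $1/4$, by the bound on the average score. So the expected fraction of good paths is at least $1/2$. □

The input of a leaf of time $t>1$ is fixed only when a leaf of time $t-1$ asks. Therefore the largest time at which a leaf has asked grows in steps of one. Successive steps occur in tests of opposite parity, so a sweep makes at most two steps. Only leaves of time $K^h>2R$ ask for the output of $G_h$.

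When the method stops, the adversary opens the remaining composites by the same rule, each after its input is fixed. Both values of the secret output of $G_h$ are then consistent with all answers.

### 5.3 Error estimate

Fix a point of $P$ with violations at most $\varepsilon$. For a copy of a gadget with top measure $\lambda$, put
$$I=\int(a-a^*)^2\,d\lambda,\qquad J=\lambda(o\ne o^*).$$
Both are linear functions of the port.

**Lemma 7** *Every sound copy of $G_j$ satisfies $J\le A_jI+E_j\varepsilon$.*

*Proof* For $j=0$ this follows from Lemma 5, because $\lambda(a\ne a^*)\le I$. For $j\ge1$ we show by induction on $k$ that sound copies of $G_{j,k}$ satisfy
$$J\le A_jI+3nkE_{j-1}\varepsilon.\tag{7}$$
The case $k=1$ follows from the claim for $j-1$. Let $k\ge2$ and put $\gamma=A_{j-1}I+E_{j-1}\varepsilon$.

Restricting a measure cannot increase $\int(a-a^*)^2$, and the links preserve this integral. So every call has input error at most $I$, and every sound call has output error at most $\gamma$. Likewise, the mass of $\{\beta\ne\beta^*\}$ cannot increase within a phase.

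A configuration that is not passed to a given true child has $\beta\ne\beta^*$ or $r\ne r^*$. Along a good path, each edge therefore loses mass at most $2\gamma$. If $I',J'$ are the errors of the copy of $G_{j,k-1}$ at its end, then
$$J\le2n\gamma+J'\le2n\gamma+A_jI'+3n(k-1)E_{j-1}\varepsilon.\tag{8}$$

We now find a good path with small $I'$. On a true path, let $\omega_i$ be the mass with $\beta\ne\beta^*$ that is passed along the last edge of phase $i$. The integral of $(c-c^*)^2$ is zero at the root and does not increase within a phase. At the end of phase $i$ it increases by at most $M^2\omega_i$. Hence $I'\le M^2\sum_i\omega_i$.

A configuration with $\beta\ne\beta^*$ is passed to exactly one of the two true children. On a uniformly random true path, the expected mass of these configurations therefore halves along each edge. At the start of a phase this mass is at most $\gamma$ if the call for $\beta$ is sound, and otherwise the path is not good. Thus
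$$\mathbb E\big[\omega_i\,\mathbf 1_{\rm good}\big]\le2^{-\nu}\gamma .$$
By Lemma 6, some good path has $I'\le2bM^22^{-\nu}\gamma$, and (6) gives $A_jI'\le\gamma$. Substituting in (8) and using $2n+1\le3n$ proves (7). The case $k=K$ is the lemma. □

For $G_h$ we have $I=0$, so $J<1/2$ by (6). The value of any $\varepsilon$-solution therefore determines the secret output of $G_h$. The same estimate with zero violations shows that $v^*$ equals this output. Since both outputs are consistent with the answers, part 1 of Theorem 2 follows. □

## 6 Staircases

We prove part 2 of Theorem 2. Links of polylogarithmic width can carry a whole state at once. Errors can then be removed without copying the rest of the computation, which keeps the size polynomial. The parameters and gadgets are defined afresh.

Put $K=\lceil\ell\rceil$. Let $h$ and $g$ be the least integers with $K^h>4R$ and $K^g\ge2dm^2$, and put $N=g+h$. Let $\mathbb F$ be the field of order $B$, where $B$ is the least power of two with $B\ge\ell^2$. Set $k=N+\lceil\log_BM\rceil$ and $\rho=k/B$. Then $N$ and $k$ are $O(\ell/\log\ell)$, so $2^N=\varepsilon^{-o(1)}$. By (3), and (5) with $t=B^2$,
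$$\rho\le\frac1{12K},\qquad2^N\pi<1,\qquad(2K)^hdm^2\varepsilon<\frac12.\tag{9}$$

A *state* is a polynomial $a$ over $\mathbb F$ of degree less than $k$. Its address is a fixed function of its coefficients of degree at least $N$, taking every value equally often. Let $e(a)\in\{0,1\}^{\mathbb F^2}$ be the indicator of its graph. The graphs of distinct states share fewer than $k$ points. Consequently, for a measure $\lambda$ and $\xi=\int e(a)\,d\lambda$, the linear function
$$\Delta(\xi,a^*)=\frac1B\sum_{z\notin\operatorname{graph}a^*}\xi_z$$
satisfies
$$(1-\rho)\,\lambda(a\ne a^*)\le\Delta(\xi,a^*)\le\lambda(a\ne a^*).\tag{10}$$

### 6.1 Construction

Configurations are now pairs $(a,a')$ of states. A block has the input port $\int e(a)\,d\lambda$ and the output port $\int e(a')\,d\lambda$. There are three kinds of gadget.

1. A *leaf* is one block with $B^2$ tests. Their marks are $e(a')_z$, for $z\in\mathbb F^2$.
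2. The *spread* of $G$ has a top block and a copy $G^z$ of $G$ for each $z\in\mathbb F^2$. The ports of $G^z$ equal those of the top measure restricted to $\{z\in\operatorname{graph}a\}$. All copies inherit the secret input and output of the spread.
3. The *series* of $G$ consists of $K$ copies, its members. The output port of each member equals the input port of the next, and likewise for the secrets. The series has the input of its first member and the output of its last.

Let $G_0$ be the $g$-fold spread of a leaf, and let $G_j$ be the series of the spread of $G_{j-1}$. The program is $G_h$, with input port $e(0)$ and secret input $0$. Its objective is $\Delta(\xi',0)$, where $\xi'$ is the output port. Its secret output will be one of the constant polynomials $0$ and $1$. A feasible point is obtained from unit masses on the secret configurations, using in each spread only the copies on the graph of the secret input.

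Arrange the blocks on a path so that every gadget occupies an interval. Within each series, place the odd-numbered members before the even-numbered ones. Carry links across intermediate blocks by copying variables. Any position is crossed only by links of the at most $N$ spreads and $h$ series that contain it. The width is therefore $O(NB^4+hKB^2)=O(\ell^9)$. There are $O(B^{2N}K^h)$ blocks with $B^{2k}$ configurations each, so the size is $\varepsilon^{-O(1)}$.

### 6.2 The adversary

The score $\sigma(a)$ of a leaf indicates whether the address of $a$ has been probed there. The score of a series is that of its first member. The score of a spread is twice the average score of its $B$ copies on the graph of $a$. As before, a copy is sound if $\sigma(a^*)<1$ when its secret input is fixed. In a sound spread, at least half of the copies on the graph of $a^*$ are sound.

Choose $a$ uniformly, and choose at most $N$ points of its graph with independent uniform abscissas. The $N$ lowest coefficients make the values at distinct abscissas independent and uniform, whatever the other coefficients are. So the chosen points, and the leaf to which they lead, are independent of the address of $a$. The average score of any gadget is thus at most $2^N\pi<1$.

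A spread asks for its output when one of its copies does, and a series asks when its last member does. When any other member first asks, the adversary chooses its output so that the next member is sound. This is possible by the bound just proved. Hence all members of a sound series are sound.

In a copy of $G_1$, at most two members ask for the first time during one sweep, because of their order on the path. If its input is fixed in sweep $t$, it therefore asks no earlier than sweep $t+K/2-1\ge t+K/4$. Spreading preserves this delay, and in a series the delays add. The delay of $G_h$ is at least $K^h/4>R$. When the method stops, the adversary fixes the remaining inputs by the same rule. Both final outputs are consistent with all answers.

### 6.3 Error estimate

Fix a point of $P$ with violations at most $\varepsilon$. Let $I$ and $J$ be the values of $\Delta$ at the input and output ports of a gadget, relative to its secrets. We say that a gadget has *type* $(A,E)$, where $A\ge1$, if its sound copies satisfy $J\le AI+E\varepsilon$.

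**Lemma 8** *The gadget $G_j$ has type $\big(2,(2K)^jdm^2\big)$.*

*Proof* In a sound leaf, average Lemma 5 over the $B$ tests on the graph of the secret output. The left sides average to $J$. By (10), the leaf has type $(2dm^2,dm^2)$.

Let $G$ have type $(A,E)$, and consider a sound copy of its spread. Let $\omega$ be the mass of $\{a\ne a^*\}$ in the top block, so that $\omega\le I/(1-\rho)$. Each wrong state reaches fewer than $k$ copies on the graph of $a^*$, and at least $B/2$ of these copies are sound. Some sound copy on the graph therefore has input error at most $2\rho\omega$. The restriction that defines its ports omits mass at most $\omega$. Thus
$$J\le\omega+2\rho A\omega+E\varepsilon,$$
and the spread has type $(1+2\rho+3\rho A,\ E)$.

After $g$ spreads of a leaf, the first parameter is at most
$$\frac{1+2\rho}{1-3\rho}+(3\rho)^g\,2dm^2\le2 .$$
This proves the case $j=0$. If $G_{j-1}$ has type $(2,E)$, its spread has type $(1+8\rho,E)$. Since $(1+8\rho)^K\le e^{2/3}<2$, the series has type $(2,2KE)$. □

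For $G_h$ we have $I=0$, so $J<1/2$ by (9). If the secret output is $0$, the objective equals $J$. If it is $1$, the objective is at least $1-J$, since the two graphs are disjoint. An $\varepsilon$-solution thus determines the secret output. With zero violations $J=0$, so $v^*$ is $0$ or $1$ accordingly. This completes the proof of Theorem 2. □

## 7 Concluding remarks

For fixed arity $d$, the worst-case number of sweeps of a deterministic decomposition method for the AVM is $\varepsilon^{-(d-1)/(d+1)+o(1)}$. A method built from ordinary cuts and linear master problems attains this exponent for arbitrary coupling. Restricting attention to narrow trees or staircases does not lower it. The step from univariate to bivariate outer functions, which the composition theorem of [21] handles in the same single pass, takes the AVM from polylogarithmically to polynomially many sweeps.

The results count sweeps. They do not bound the arithmetic in the master problems, or in the $(d+1)$-dimensional integrals of Lemma 4. The lower bounds use the oracle model and the prescribed order of the constraints: the hard programs are easy for a method that may visit the constraints in any order, in line with [5].

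We have not settled the case of randomized methods, staircases of constant width, or trees of constant width and polynomial size. The least width at which trees become hard also remains to be found.

## Appendix

**Proof of Lemma 2**

For $d=1$ the slice is a point. Otherwise identify $Y$ with $[0,1]^{d-1}$. Take a grid of $O(\eta^{-(d-1)/2})$ points of $[-1,2]^{d-1}$ that comes within distance $\sqrt\eta$ of every point of this box. For each grid point $\mathbf z$, apply Lemma 1 with $g=\frac12|\cdot-\mathbf z|^2$ and $\rho=\eta/2$.

Fix $\mathbf x'\in Y$ and a subgradient $\mathbf s\in[-1,1]^{d-1}$ of $\varphi|_Y$ at $\mathbf x'$. Let $\mathbf x$ minimize $\underline\varphi(\cdot)-\mathbf s^T(\cdot)$ on $Y$, with value $\mu$. Choose a grid point $\mathbf z$ within $\sqrt\eta$ of $\mathbf x+\mathbf s$, and let $\mathbf u$ be the point found for it. Then
$$\varphi(\mathbf u)+\tfrac12|\mathbf u-\mathbf z|^2\le\underline\varphi(\mathbf x)+\tfrac12|\mathbf x-\mathbf z|^2+\eta/2 .$$
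Rearranging gives
$$\varphi(\mathbf u)-\mathbf s^T\mathbf u\le\mu+\eta/2+(\mathbf z-\mathbf x-\mathbf s)^T(\mathbf u-\mathbf x)-\tfrac12|\mathbf u-\mathbf x|^2\le\mu+\eta .$$
Therefore
$$\varphi(\mathbf x')-\mathbf s^T\mathbf x'\le\varphi(\mathbf u)-\mathbf s^T\mathbf u\le\mu+\eta\le\underline\varphi(\mathbf x')-\mathbf s^T\mathbf x'+\eta.\qquad□$$

## References

1. Birge, J.R.: Decomposition and partitioning methods for multistage stochastic linear programs. Oper. Res. **33**, 989–1007 (1985)
2. Bubeck, S.: Convex optimization: algorithms and complexity. Found. Trends Mach. Learn. **8**, 231–357 (2015)
3. Bubeck, S., Jiang, Q., Lee, Y.T., Li, Y., Sidford, A.: Complexity of highly parallel non-smooth convex optimization. arXiv:1906.10655 (2019)
4. Chubanov, S.: A polynomial-time descent method for separable convex optimization problems with linear constraints. SIAM J. Optim. **26**, 856–889 (2016)
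5. Dong, S., Jiang, H., Lee, Y.T., Padmanabhan, S., Ye, G.: Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811 (2022)
6. Dudley, R.M.: Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory **10**, 227–236 (1974)
7. Hazan, E., Agarwal, A., Kale, S.: Logarithmic regret algorithms for online convex optimization. Mach. Learn. **69**, 169–192 (2007)
8. Hochbaum, D.S., Shanthikumar, J.G.: Convex separable optimization is not much harder than linear optimization. J. ACM **37**, 843–862 (1990)
9. Lan, G.: Complexity of stochastic dual dynamic programming. Math. Program. **191**, 717–754 (2022)
10. Leclère, V.: SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713 (2026)
11. McCormick, G.P.: Computability of global solutions to factorable nonconvex programs: part I. Math. Program. **10**, 147–175 (1976)
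12. Mitsos, A., Chachuat, B., Barton, P.I.: McCormick-based relaxations of algorithms. SIAM J. Optim. **20**, 573–601 (2009)
13. Najman, J., Bongartz, D., Mitsos, A.: Linearization of McCormick relaxations and hybridization with the auxiliary variable method. J. Glob. Optim. **80**, 731–756 (2021)
14. Nemirovski, A.: On parallel complexity of nonsmooth convex optimization. J. Complex. **10**, 451–463 (1994)
15. Nisan, N., Wigderson, A.: Rounds in communication complexity revisited. SIAM J. Comput. **22**, 211–219 (1993)
16. Nisan, N., Wigderson, A.: Hardness vs randomness. J. Comput. Syst. Sci. **49**, 149–167 (1994)
17. O'Neill, R.P.: Nested decomposition of multistage convex programs. SIAM J. Control Optim. **14**, 409–418 (1976)
18. Savitch, W.J.: Relationships between nondeterministic and deterministic tape complexities. J. Comput. Syst. Sci. **4**, 177–192 (1970)
19. Smith, E.M.B., Pantelides, C.C.: A symbolic reformulation/spatial branch-and-bound algorithm for the global optimisation of nonconvex MINLPs. Comput. Chem. Eng. **23**, 457–478 (1999)
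20. Tawarmalani, M., Sahinidis, N.V.: A polyhedral branch-and-cut approach to global optimization. Math. Program. **103**, 225–249 (2005)
21. Tsoukalas, A., Mitsos, A.: Multivariate McCormick relaxations. J. Glob. Optim. **59**, 633–662 (2014)
22. Zhang, S., Sun, X.A.: Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. Math. Program. **196**, 935–985 (2022)
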